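# INFINITE-HORIZON PONTRYAGIN PRINCIPLES UNDER UNCERTAINTY: POSITIVITY VERSUS INVERTIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic infinite-horizon Pontryagin principles in discrete time are known under three alternative conditions: invertibility, positivity and partial surjectivity. We ask which of them remain sufficient when the system is random, under smoothness and convexity assumptions at each date and with no growth condition in time. For difference inequations, positivity remains sufficient on every filtration, with finitely additive adjoint variables. On an event tree with nonnegative Jacobians, it is enough that positivity hold eventually along every scenario, and "every" cannot be replaced by "almost every". Invertibility is sufficient on an event tree if and only if there are finitely many scenarios. Invertibility and partial surjectivity already fail for planar linear systems with a bounded discounted payoff and a single random event.

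2020 *Mathematics Subject Classification.* 49K45, 93C55, 93E20, 91B62.

*Key words and phrases.* Optimal control, infinite horizon, Pontryagin principle, difference inequation, event tree.

## 1. Introduction

We study necessary conditions for the maximization of $\sum_{t\ge0}E f_t^0(x_t,u_t)$, and for the associated overtaking criteria. The system is a random difference inequation $x_{t+1}\le f_t(x_t,u_t)$ or a random difference equation $x_{t+1}=f_t(x_t,u_t)$. The control $u_t$ is chosen before $f_t$ is known, as in growth models with uncertain production.

In the deterministic case, the difficulty is that the multipliers of the finite-horizon problems may tend to zero as the horizon grows. Blot and Chebbi [5] prevent this by assuming that the Jacobian $A_t=D_xf_t$ is invertible along the optimal process. This is a discrete counterpart of Halkin's argument [8]. Blot [4] gives two alternatives: a positivity condition on $A_t$, for inequations, and a partial surjectivity condition. Each of the three bounds the adjoint variable $p_{t+1}$ in terms of $p_t$ and the multiplier $\lambda$ of the criterion.

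Under uncertainty the adjoint equation becomes
$$p_t=\lambda D_xf_t^0+E[\,p_{t+1}A_t\mid\mathcal F_t\,].$$
Because of the conditional expectation, it does not determine $p_{t+1}$ even when $A_t$ is the identity. Our question is the following: *which of the three conditions survive uncertainty, and how much uncertainty does each one tolerate?*

Under the assumptions of Section 2, the answers for inequations are these.

- Positivity, uniform at each date, gives a Pontryagin principle on every filtration, with finitely additive adjoint variables. It guarantees integrable ones exactly when each $\mathcal F_t$ is finite, that is, on event trees.
- On an event tree with nonnegative Jacobians, strict positivity may be dropped on a set of nodes if and only if no scenario meets this set infinitely often. Scenarios of probability zero count.
- Invertibility guarantees integrable adjoint variables exactly on trees with finitely many scenarios. Both invertibility and partial surjectivity fail for linear discounted problems whose only uncertainty is the date of one event.

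For independent, identically distributed Jacobians driven by a finite-valued noise, we also find the exact condition on their values. For equations with such a noise, taking at least two values, no condition on the Jacobians alone is sufficient.

The closest earlier work is [4], and its refinement by Blot and Ngo [6], who weaken the differentiability assumptions. Bachir and Blot [3] treat Banach state spaces when $Df_t$ is onto. On a tree with $n$ states and $m$ controls, such surjectivity is impossible at a node with more than $1+m/n$ successors. Aseev, Krastanov and Veliov [2] obtain a deterministic principle in normal form from a summability assumption. The stochastic infinite-horizon results that we know rely on concavity, as in [1] and [12], or on growth conditions such as a sufficiently strong discount, as in [7]. Our positive results use neither concavity in the state nor discounting. In convex deterministic economies, the analogue of positivity is Malinvaud's non-tightness [9], without which prices may fail to exist [10]. Finitely additive multipliers are classical in stochastic programming [13].

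As for methods, we use the reduction to finite horizon of [5], and Section 4 carries the estimate of [4] over to $L^\infty$. The scenario-wise theorem needs a different argument, since there may be no date at which the multipliers can be normalized. We truncate the tree at a random horizon built with König's lemma, and we follow the successive blow-ups of the multipliers down the tree.

Section 2 describes the problems, and Section 3 treats finite horizons. Section 4 gives principles under positivity, and Section 5 gives the scenario-wise principles. Section 6 contains the linear counterexample. Section 7 proves the converses.

## 2. The settings

The space $R^n$ has its natural order, and $e=(1,\dots,1)$. Adjoint variables are row vectors. We fix a probability space with a filtration $(\mathcal F_t)_{t\ge0}$, where $\mathcal F_0$ is trivial. Everything is understood up to null sets.

We set $L_t:=L^\infty(\mathcal F_t;R^n)$. Given nonempty Borel sets $U_t\subset R^m$, let $\mathcal U_t$ be the set of bounded $\mathcal F_t$-measurable maps into $U_t$.

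The functions $f_t^0$ and $f_t$ are defined on $\Omega\times R^n\times R^m$, with values in $R$ and $R^n$. They are jointly measurable, with respect to $\mathcal F_t$ and $\mathcal F_{t+1}$ respectively in the variable $\omega$, which we omit. We assume that $\Phi_t:=(f_t^0,f_t)$ is bounded on $\Omega\times K$ for every bounded set $K$.

A process is a sequence $(x_t,u_t)\in L_t\times\mathcal U_t$ with $x_0=\eta$ given. It is admissible for $(\mathcal Q)$ if $x_{t+1}\le f_t(x_t,u_t)$ for all $t$, and for $(\mathcal P)$ if equality holds. With $J_h:=\sum_{t=0}^hEf_t^0(x_t,u_t)$, the three criteria of [4] for an admissible process $(\hat x,\hat u)$ are the following.

- **(I):** It maximizes $\lim_hJ_h$ among the admissible processes for which this limit exists in $R$.
- **(II):** $\liminf_h\,(J_h(\hat x,\hat u)-J_h(x,u))\ge0$ for all admissible $(x,u)$.
- **(III):** $\limsup_h\,(J_h(\hat x,\hat u)-J_h(x,u))\ge0$ for all admissible $(x,u)$.

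*Optimal* means optimal for at least one of these. The processes in our counterexamples are optimal for all three.

Weak principles use condition (1) and strong principles use condition (2). No uniformity in $t$ is required.

**(1):** Each $U_t$ is convex and $\Phi_t$ is differentiable in $(x,u)$. On bounded sets, $D\Phi_t$ is bounded and uniformly continuous, uniformly in $\omega$.

**(2):** Each $\Phi_t$ is differentiable in $x$. On bounded sets, $D_x\Phi_t$ is bounded and uniformly continuous in $x$, uniformly in $(\omega,u)$. For $x\in L_t$, $u,u'\in\mathcal U_t$ and $\theta\in[0,1]$, there is $u''\in\mathcal U_t$ with
$$\Phi_t(x,u'')\ge\theta\Phi_t(x,u)+(1-\theta)\Phi_t(x,u').$$

The last requirement plays the role of Michel's condition [11] in [4]. It holds when $U_t$ is convex and $\Phi_t$ is concave in $u$.

Along an optimal process we set
$$a_t:=D_xf_t^0(\hat x_t,\hat u_t),\qquad A_t:=D_xf_t(\hat x_t,\hat u_t),\qquad s_{t+1}:=f_t(\hat x_t,\hat u_t)-\hat x_{t+1},$$
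$$(\Delta_t^0(u),\Delta_t(u)):=\begin{cases}D_u\Phi_t(\hat x_t,\hat u_t)(u-\hat u_t)&\text{in the weak case,}\\ \Phi_t(\hat x_t,u)-\Phi_t(\hat x_t,\hat u_t)&\text{in the strong case.}\end{cases}$$

A *multiplier* for $(\mathcal Q)$ consists of $\lambda\ge0$ and positive linear functionals $\pi_t$ on $L_t$, $t\ge1$, which satisfy the following relations.

**(3):** $\pi_{t+1}(s_{t+1})=0$ for $t\ge0$.

**(4):** $\pi_t(d)=\lambda E[a_td]+\pi_{t+1}(A_td)$ for $t\ge1$ and $d\in L_t$.

**(5):** $\lambda E\Delta_t^0(u)+\pi_{t+1}(\Delta_t(u))\le0$ for $t\ge0$ and $u\in\mathcal U_t$.

For $(\mathcal P)$ the $\pi_t$ are continuous functionals of arbitrary sign. A multiplier is *integrable* if $\pi_t(d)=E[p_td]$ with $p_t\in L^1(\mathcal F_t)$. Then (4) is the adjoint equation of the introduction, and the strong form of (5) says that $\hat u_t$ maximizes the expected pre-Hamiltonian $E[\lambda f_t^0(\hat x_t,u)+p_{t+1}f_t(\hat x_t,u)]$.

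A statement made "under (1) or (2)" concerns weak multipliers under (1) and strong multipliers under (2). Under (1), differentiating along segments shows that a strong multiplier is a weak one. Our counterexamples satisfy (1) and exclude weak multipliers, so they exclude both kinds.

**Remark 2.1.** The comparison argument of [4, Section 3] is unaffected by noise. Suppose that $\Phi_t$ is increasing in $x$. Replacing the inequation by the equation, with the same controls, increases every $x_t$ and every $J_h$. So a process optimal for $(\mathcal P)$ in the sense (II) or (III) is optimal for $(\mathcal Q)$, and Sections 4 and 5 apply to it.

## 3. Reduction to finite horizon

**Lemma 3.1.** *Let $(\hat x,\hat u)$ be optimal for $(\mathcal Q)$, under (1) or (2). For each $h\ge1$ there is a nonzero $(\lambda,\pi_1,\dots,\pi_h)\ge0$ which satisfies (3–5) for $t<h$.*

*Proof.* In $Y:=R\times L_1\times\dots\times L_h$, let $C$ be the set of the points
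$$\Big(\sum_{t<h}E[a_td_t+c_t^0],\ \ (A_td_t+c_t-d_{t+1}+rs_{t+1})_{0\le t<h}\Big).$$
Here $d_t\in L_t$ with $d_0=d_h=0$, $r\ge0$, and $(c_t^0,c_t)$ lies in the convex hull of $\{(\Delta_t^0(u),\Delta_t(u)):u\in\mathcal U_t\}$. The set $C$ is convex.

Suppose that such a point is interior to the positive cone $Y_+$. Put $x_t:=\hat x_t+\varepsilon d_t$. For $t<h$ there is $u_t\in\mathcal U_t$ such that, uniformly in $\omega$,
$$\Phi_t(x_t,u_t)\ge\Phi_t(\hat x_t,\hat u_t)+\varepsilon\,(a_td_t+c_t^0,\ A_td_t+c_t)-o(\varepsilon).$$
Indeed, write $(c_t^0,c_t)=\sum_i\theta_i(\Delta_t^0(u^i),\Delta_t(u^i))$ as a convex combination. Under (1), take $u_t=\hat u_t+\varepsilon\sum_i\theta_i(u^i-\hat u_t)$. Under (2), applied repeatedly, take $u_t$ with
$$\Phi_t(x_t,u_t)\ge(1-\varepsilon)\Phi_t(x_t,\hat u_t)+\varepsilon\sum_i\theta_i\Phi_t(x_t,u^i).$$

For small $\varepsilon>0$ we obtain
$$f_t(x_t,u_t)-x_{t+1}\ge(1-\varepsilon r)s_{t+1}+\varepsilon(A_td_t+c_t-d_{t+1}+rs_{t+1})-o(\varepsilon)\ge0,$$
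and $J_{h-1}$ has strictly increased. Continuing by $(\hat x_t,\hat u_t)$ for $t\ge h$ contradicts each of the three criteria.

Since $Y_+$ has nonempty interior, some nonzero functional $(\lambda,\pi_1,\dots,\pi_h)$ is nonnegative on $Y_+$ and nonpositive on $C$. Varying $r$, $d_t$ and $(c_t^0,c_t)$ one at a time gives (3), (4) and (5). □

## 4. Principles with a positivity assumption

We consider three conditions, each required for all $t\ge1$.

**(6):** The entries of $A_t$ are nonnegative, and its diagonal entries are bounded below by a constant $\gamma_t>0$.

**(7):** $A_t$ is invertible and $A_t^{-1}$ is bounded.

**(8):** There is $d_t\in L_t$ such that $A_td_t\ge e$.

Conditions (6) and (7) are the positivity condition of [4] and the invertibility condition of [5]. Without uncertainty, each implies (8). With uncertainty, (6) still does, with $d_t=e/\gamma_t$. Condition (7) does not, because $A_t^{-1}e$ need not be known at date $t$.

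**Theorem 4.1.** *Let $(\hat x,\hat u)$ be optimal for $(\mathcal Q)$, under (1) or (2). Assume (6), or more generally (8). Then there is a multiplier with the following properties.*

**(i):** *$\lambda+\pi_1(e)=1$.*

**(ii):** *$\lambda>0$ if $\Delta_0(u)\ge ce$ for some $u\in U_0$ and $c>0$.*

**(iii):** *The multiplier is integrable if every $\mathcal F_t$ is finite.*

This is a stochastic version of Theorems 4.2 and 5.1 of [4]. Theorem 7.1 will show that the restriction in (iii) cannot be removed.

*Proof of Theorem 4.1.* Let $(\lambda^h,\pi_1^h,\dots,\pi_h^h)$ be given by Lemma 3.1, and put $\pi_t^h=0$ for $t>h$. For the maximum norm on $R^n$, a positive functional $\pi$ has norm $\pi(e)$. For $1\le t<h$, (8) and (4) give
$$\pi_{t+1}^h(e)\le\pi_{t+1}^h(A_td_t)=\pi_t^h(d_t)-\lambda^hE[a_td_t]\le K_t\,(\lambda^h+\pi_t^h(e)),$$
with $K_t$ independent of $h$. Hence $\lambda^h+\pi_1^h(e)>0$, and we normalize this number to 1. Each sequence $(\pi_t^h)_h$ is then bounded.

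By the theorems of Banach–Alaoglu and Tychonoff, the multipliers have a cluster point for the product of the weak-star topologies. Relations (3–5) and (i) are closed for this topology.

In case (ii), $\lambda=0$ would give $c\pi_1(e)\le\pi_1(\Delta_0(u))\le0$, against (i). In case (iii), each $L_t$ is finite-dimensional. □

## 5. Principles with a scenario-wise assumption

In this section every $\mathcal F_t$ is finite. The *nodes* of date $t$ are the atoms of $\mathcal F_t$, labelled by $t$. They form an *event tree* with root $o$, and $c(v)$ denotes the set of children of $v$. A *scenario* is any infinite path from the root, whatever its probability.

Let $v$ have date $t$ and let $w\in c(v)$. We write $a_v,\Delta_v^0$ for the values of $a_t,\Delta_t^0$ on $v$, and $A_w,\Delta_w,s_w$ for the values of $A_t,\Delta_t,s_{t+1}$ on $w$. We define $p_w\ge0$ by $p_wd=\pi_{t+1}(d\,1_w)$ for $d\in R^n$. Then (3–5) amount to the following *relations at $v$*, for all nodes $v$.

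**(9):** $p_ws_w=0$ for $w\in c(v)$.

**(10):** $p_v=\lambda P(v)a_v+\sum_{w\in c(v)}p_wA_w$, if $v\ne o$.

**(11):** $\lambda P(v)\Delta_v^0(u)+\sum_{w\in c(v)}p_w\Delta_w(u)\le0$ for $u\in U_t$.

A child $w$ of $v\ne o$ is called *singular* if the relations at $v$ have a nonnegative solution with $\lambda=0$, $p_v=0$ and $p_w\ne0$. We use the following conditions.

**(12):** Every scenario contains only finitely many singular nodes.

**(13):** All the matrices $A_w$ are nonnegative. Along every scenario, all but finitely many of them have a positive diagonal.

**Theorem 5.1.** *Let $(\hat x,\hat u)$ be optimal for $(\mathcal Q)$ on an event tree, under (1) or (2). If (12) holds, there is a nonzero multiplier.*

**Corollary 5.2.** *The conclusion of Theorem 5.1 holds when (12) is replaced by (13). It also holds when (12) is replaced by (7), provided that the tree has finitely many scenarios.*

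The proofs in [4], [5] and [6] bound the adjoint variables at all later dates by those at one fixed date. Condition (12) allows singular nodes at every date. For example, a disaster at a random date may destroy the whole stock once, so that $A_w=0$ at that node, while positivity holds at all other nodes. Then (8) fails for every $t$, but (13) holds.

*Proof of Theorem 5.1.* Let $S$ be a finite set of nodes which contains $o$ and the parent of each of its other nodes. Let $M(S)$ be the cone of the $z=(\lambda,p)\ge0$, with $p$ indexed by the children of the nodes of $S$, which satisfy the relations at all nodes of $S$.

We have $M(S)\ne\{0\}$. To see this, repeat the proof of Lemma 3.1 with variations of the state and the control which vanish outside $S$. Keep in $Y$ only the payoff and the constraints indexed by children of nodes of $S$. The other constraints are unaffected by these variations.

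Let $S_h$ be the set of nodes of date less than $h$. Put
$$N_v(z):=\sum_{w\in c(v)}|p_w|\quad(v\ne o),\qquad N_o(z):=\lambda+\sum_{w\in c(o)}|p_w|.$$
Call $v$ a *source* if there are $h_k\to\infty$ and $z^k\in M(S_{h_k})$ such that $N_v(z^k)=1$ and, when $v\ne o$, $\lambda^k\to0$ and $p_v^k\to0$.

*First step: there is a source.* Suppose not. Then for each node $v$ there is an integer $h(v)$, larger than the date of $v$, with the following property.

**(14):** $N_o$ vanishes on $M(S_{h(o)})$. For $v\ne o$, $N_v$ vanishes at every element of $M(S_{h(v)})$ with $\lambda=0$ and $p_v=0$.

For a singular node $w$ with parent $v$, let $D(w)$ be the set of nodes of date less than $h(v)$ in the subtree rooted at $w$. Let $W_1$ be the set of singular children of nodes of $S_{h(o)}$. Let $W_{j+1}$ be the set of singular children of nodes of $\bigcup_{w\in W_j}D(w)$.

Each $W_j$ is finite, and each node of $W_{j+1}$ is a strict descendant of a node of $W_j$. If all the $W_j$ were nonempty, König's lemma would give a scenario with infinitely many singular nodes. Therefore
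$$S:=S_{h(o)}\cup\bigcup_j\bigcup_{w\in W_j}D(w)$$
is finite. It is closed under taking parents, and it contains $D(w)$ whenever $w$ is a singular child of one of its nodes.

Let $z\in M(S)$. By (14), $\lambda=0$ and $p$ vanishes on $c(o)$. Suppose that $v\in S\setminus\{o\}$ and $p_v=0$. By definition, $p$ vanishes at the nonsingular children of $v$. Keep the values of $p$ up to date $h(v)$ on the subtrees rooted at the singular children of $v$, and put zero at all other nodes.

The result belongs to $M(S_{h(v)})$. Indeed, the relations at $v$ and at the nodes of these sets $D(w)$ are inherited from $z$, and all the other relations involve only zeros. By (14), $p$ vanishes on $c(v)$. Induction on the date gives $z=0$, which contradicts $M(S)\ne\{0\}$.

*Second step: if there is no nonzero multiplier, then every source $v$ has a strict descendant $v'$ which is a source. When $v\ne o$, the child of $v$ on the path to $v'$ can be taken singular.*

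Take $(z^k)$ as in the definition of a source, with $\lambda^k\to\lambda$. Declare $v$ *live*, and treat the live nodes one at a time, in order of increasing date. When a live node $v'$ is treated, there are two cases.

- If $N_{v'}(z^k)$ is unbounded along the current subsequence, we stop.
- Otherwise we extract a further subsequence along which $p_w^k\to p_w$ for all $w\in c(v')$. If $v=o$, we declare all these children live. If $v\ne o$, we declare live those with $p_w\ne0$.

Suppose that the first case never occurs. Put $p_w=0$ wherever $p_w$ has not been defined. The relations at each live node hold by passage to the limit. Other nodes exist only if $v\ne o$, and then $\lambda=0$. At such a node and at its children $p$ vanishes, so the relations hold there too. We obtain a multiplier with $N_v=1$, which was excluded.

So the first case occurs at some live node $v'\ne v$. Along a subsequence, $N_{v'}(z^k)\to\infty$, while $\lambda^k$ and $p_{v'}^k$ converge. Dividing $z^k$ by $N_{v'}(z^k)$ shows that $v'$ is a source.

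If $v\ne o$, the child $w$ of $v$ on the path to $v'$ is live, so $p_w\ne0$. The limits at the children of $v$ solve the relations at $v$ with $\lambda=0$ and $p_v=0$. Hence $w$ is singular.

*Conclusion.* If there were no nonzero multiplier, iterating the second step from a source would produce a scenario with infinitely many singular nodes, against (12). □

*Proof of Corollary 5.2.* With $\lambda=0$ and $p_v=0$, relation (10) reads $\sum_wp_wA_w=0$. Under (13) all the terms are nonnegative, so $p_w=0$ whenever $A_w$ has a positive diagonal. Under (7), an only child is nonsingular, and a tree with finitely many scenarios has finitely many branching nodes. In both cases (12) holds. □

## 6. Failure under invertibility and partial surjectivity

We use the partial surjectivity condition (21) of [4] in the following form.

**(15):** For all $t$, almost surely, $\hat u_t\in\operatorname{int}U_t$ and $\operatorname{Im}A_t+\operatorname{Im}D_uf_t(\hat x_t,\hat u_t)=R^n$.

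This corresponds to taking for the subspace $N_t$ of [4] the kernel of the transpose of $A_t$, which is what the proof given there uses.

Let $\tau$ be a random date with $P(\tau=t)=2^{-t}$ for $t\ge1$. Let $\mathcal F_t$ be generated by the events $\{\tau=s\}$, $s\le t$. Fix $\beta\in(0,1)$, $L>1/\beta$ and $\sigma\in\{0,1\}$. The state is $x=(y,z)\in R^2$, with $\eta=0$, $U_t=[-1,1]$ and
$$f_t(y,z,u):=\begin{cases}(\sigma z+u,\ y)&\text{if }\tau>t+1,\\ (-\sigma z-u,\ y)&\text{if }\tau=t+1,\\ L\,(y,\ z+2^{-\tau}y)&\text{if }\tau\le t.\end{cases}$$
Let $\varphi$ be a nondecreasing $C^\infty$ function, zero on $(-\infty,1/2]$, with $\varphi(1)\ge1$. The payoffs are
$$f_0^0:=-\kappa u,\qquad f_t^0:=-\beta^t\varphi(-z)\quad(t\ge1).$$

Conditions (1) and (2) hold. One may choose $\varphi$ bounded, or choose it convex to obtain a concave problem.

**Theorem 6.1.** *There is $\kappa>0$ such that the zero process is optimal for $(\mathcal Q)$ for all three criteria and has no nonzero multiplier. Moreover:*

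**(i):** *If $\sigma=1$, the matrices $A_t$ and $A_t^{-1}$ are bounded uniformly in $(t,\omega)$.*

**(ii):** *If $\sigma=0$, the data are increasing in the state, (15) holds, and almost surely $A_t$ has a positive diagonal for all large $t$.*

By (i), one random event destroys the principle under invertibility. By (ii), it destroys the principle under partial surjectivity. In case (ii), condition (13) fails only along the scenario in which the event never occurs, and this scenario has probability zero.

*Proof of Theorem 6.1.* Properties (i) and (ii) are read from the formulas.

*First step: optimality.* For an admissible process, put
$$\Lambda:=\sum_{t\ge1}\beta^tE\varphi(-z_t)\in[0,\infty],$$
and let $\delta_t$ be the value of $-y_t$ on $\{\tau>t\}$. We have $\delta_1\ge-u_0$.

The number $\sigma z_t+u_t$ is the same on $\{\tau>t+1\}$ and on $\{\tau=t+1\}$. On the latter event we therefore have $y_{t+1}\le\delta_{t+1}$ and $z_{t+1}\le-\delta_t$. By induction on $k$, on that event,
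$$y_{t+1+k}\le L^k\delta_{t+1},\qquad z_{t+1+k}\le-L^k\big(\delta_t-k2^{-t-1}\delta_{t+1}\big).$$
Since $\varphi\ge1$ on $[1,\infty)$, this gives the following implication for $t\ge1$ and $k\ge0$.

**(16):** If $\Lambda<(\beta/2)^{t+1}\beta^k$, then $\delta_t-k2^{-t-1}\delta_{t+1}<L^{-k}$.

Logarithms are now in base 2. Choose $b>0$ with $b\log(1/\beta)<1<b\log L$. For $\varepsilon=2^{-\ell}$, $\ell>0$, put
$$K:=\lceil b\ell\rceil,\qquad T:=\lceil2\sqrt\ell\,\rceil,\qquad m_t:=\varepsilon\,2^{t(t-1)/2}K^{-(t-1)}.$$
There is $\kappa\in(0,1)$ such that the following holds whenever $0<\varepsilon\le\kappa$.

**(17):** $(\beta/2)^{T+1}\beta^K\ge\varepsilon$; $\quad m_t\ge2L^{-K}$ for all $t\ge1$; $\quad m_T\ge1$.

For the first inequality, the logarithm of the left side is $-b\ell\log(1/\beta)-O(\sqrt\ell)$. For the second, $\log m_t\ge-\ell-\frac12(\log K)^2$, while $K\log L\ge b\ell\log L$. For the third, $\log m_T=\ell-O(\sqrt\ell\log\ell)$.

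Suppose that $0<\varepsilon\le\kappa$, $\delta_1\ge\varepsilon=m_1$ and $\Lambda<\varepsilon$. If $t<T$ and $\delta_t\ge m_t$, then (16) with $k=K$ and (17) give
$$K2^{-t-1}\delta_{t+1}>m_t-L^{-K}\ge m_t/2.$$
Thus $\delta_{t+1}\ge2^tm_t/K=m_{t+1}$. It follows that $\delta_T\ge1$. But (16) with $t=T$ and $k=0$ gives $\delta_T<1$. So $\delta_1\ge\varepsilon$ implies $\Lambda\ge\varepsilon$.

When $u_0<0$, we apply this with $\varepsilon=\kappa|u_0|$ and obtain $\Lambda\ge\kappa|u_0|$. Hence $\lim_hJ_h=-\kappa u_0-\Lambda\in[-\infty,0]$ for every admissible process. The zero process has $J_h=0$, so it is optimal for all three criteria.

*Second step: multipliers.* Along the zero process $a_t=0$. Given a multiplier, let $r_t=(r_t^1,r_t^2)$ and $q_t=(q_t^1,q_t^2)$ be the values of $p$ at the nodes $\{\tau>t\}$ and $\{\tau=t\}$ of date $t\ge1$.

If $(p^1,p^2)\ge0$ is the value on $\{\tau=t\}$ at date $t+k$, then (10) gives
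$$q_t=L^k(p^1+k2^{-t}p^2,\ p^2).$$
So $q_t^1\ge k2^{-t}q_t^2$ for all $k$, and $q_t^2=0$.

The control $0$ is interior. Hence (11) and (10) at the nodes $\{\tau>t\}$ give $r_1^1-q_1^1=\lambda\kappa$ and, for $t\ge1$,
$$r_{t+1}^1=q_{t+1}^1,\qquad r_t^2=\sigma(r_{t+1}^1-q_{t+1}^1),\qquad r_t^1=r_{t+1}^2+q_{t+1}^2.$$
We obtain successively $r_t^2=0$, $r_t^1=0$ and $q_{t+1}^1=0$ for all $t\ge1$. Then $\lambda\kappa+q_1^1=0$, so $\lambda=q_1^1=0$. After the event the matrices are invertible, so $p$ vanishes at the remaining nodes. □

## 7. Sharpness of the assumptions

On a given filtration, call a condition *sufficient* if, for all $n,m$ and all problems $(\mathcal Q)$ satisfying (1), every optimal process which fulfils it has a nonzero integrable multiplier. For a set $\Sigma$ of nodes of an event tree, we consider one more condition.

**(18):** All the $A_w$ are nonnegative, and $A_w$ has a positive diagonal when $w\notin\Sigma$.

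**Theorem 7.1.**

**(i):** *Positivity (6) is sufficient if and only if every $\mathcal F_t$ is finite.*

**(ii):** *Invertibility (7) is sufficient if and only if the filtration is an event tree with finitely many scenarios.*

**(iii):** *On an event tree, (18) is sufficient if and only if every scenario meets $\Sigma$ finitely often.*

*Proof.* Sufficiency follows from Theorem 4.1 and Corollary 5.2.

For the converses we take $n=m=1$, $\eta=0$, $U_t=[-1,1]$ and $f_0^0=-u$. For $t\ge1$ we take $f_t^0=-C_t(x^-)^2$, where $x^-=\max(-x,0)$ and $C_t\ge1$. In each case we show that $u_0<0$ forces $J_h\to-\infty$. The zero process is then optimal.

(i) Suppose that $\mathcal F_s$ is infinite. There is a partition of $\Omega$ into sets $E_1,E_2,\ldots\in\mathcal F_s$ of positive probability. Put $C_t=1$ and $f_t=x+b_tu$, where $b_0=1$, $b_s=1/j$ on $E_j$, and $b_t=0$ at other dates. On $E_j$ we have $x_t\le u_0+1/j$ for all $t>s$. So $u_0<0$ forces $J_h\to-\infty$.

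For an integrable multiplier, (4) says that $(p_t)$ is a nonnegative martingale. Relation (5) at date $s$ gives $E[p_{s+1}b_s]\le0$. Hence $p_{s+1}=0$, and all the $p_t$ vanish. Relation (5) at date 0 then gives $\lambda=0$. Here $A_t=1$, so neither (6) nor (7) is sufficient.

(ii) It remains to treat an event tree with infinitely many scenarios. By always moving to a child through which infinitely many scenarios pass, we obtain a scenario $(v_t)$ with infinitely many branching nodes. Call $v_t$ *active* if it branches or if $t=0$.

At an active node $v_t$, put $f_t=x+u-x^2$ on the child $v_{t+1}$, and $f_t=-x-u-x^2$ on the other children. At all other nodes put $f_t=x$. Thus $A_t=\pm1$. Take $C_t=2^{3^t}/P(v_t)$.

Let $u_0=-r<0$. If the state is negative at a node outside the scenario, it stays at or below that value on the whole subtree, and $J_h\to-\infty$. Otherwise $x+u\le-x^2$ at each active $v_t$ with $t\ge1$, so $x_{v_{t+1}}\le-2x_{v_t}^2$ there. By induction, $x_{v_t}\le-r^{2^{t-1}}$ for all $t\ge1$. The expected payoff at date $t$ is then at most $-2^{3^t}r^{2^t}$, and again $J_h\to-\infty$.

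At an active $v_t$ with $t\ge1$, (10) and (11) give
$$p_{v_t}=p_{v_{t+1}}-\sum_{w\in c(v_t)\setminus\{v_{t+1}\}}p_w=0.$$
At an inactive $v_t$ we have $p_{v_t}=p_{v_{t+1}}$. So $p$ vanishes on the scenario, and hence at the children of each $v_t$ with $t\ge1$. At the root, (11) gives $\lambda+\sum_{w\in c(o)\setminus\{v_1\}}p_w=0$. Outside the scenario, $p_v=\sum_{w\in c(v)}p_w$. By nonnegativity the multiplier is zero.

(iii) Let $(v_t)$ meet $\Sigma$ infinitely often, and take $C_t$ as in (ii). Put $f_t=-(x^-)^2$ on $v_{t+1}$ when $t\ge1$ and $v_{t+1}\in\Sigma$. Put $f_t=x+u$ on $v_1$ and on the children of nodes outside the scenario. Put $f_t=x$ elsewhere. Then (18) holds, and $u_0=-r<0$ again gives $x_{v_t}\le-r^{2^{t-1}}$ and $J_h\to-\infty$.

Outside the scenario, (10) and (11) give $p_v=0$. On it, for $t\ge1$, we have $p_{v_t}=0$ if $v_{t+1}\in\Sigma$, and $p_{v_t}=p_{v_{t+1}}$ otherwise. So $p=0$, and (11) at the root gives $\lambda=0$. □

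Finally, let $(\mathcal F_t)$ be generated by independent, identically distributed variables $\xi_1,\xi_2,\dots$ with values in $\{1,\dots,k\}$, each value having positive probability. Given $n\times n$ matrices $M_1,\dots,M_k$, consider the following condition.

**(19):** $A_t=M_{\xi_{t+1}}$ for all $t$.

**Theorem 7.2.**

**(i):** *Condition (19) is sufficient if and only if there is $d\in R^n$ with $M_id\ge e$ for all $i$.*

**(ii):** *If $k\ge2$, then for any matrices $M_i$ there is a problem $(\mathcal P)$ satisfying (1), with an optimal process which fulfils (19) and has no nonzero multiplier.*

So in this class (8) is the weakest sufficient condition on the state Jacobians. For equations, even $A_t=I$ is not enough, although the comparison with inequations in Remark 2.1 remains available.

*Proof of Theorem 7.2.* Sufficiency in (i) is Theorem 4.1.

If no such $d$ exists, Gordan's theorem of the alternative gives row vectors $q_i\ge0$, not all zero, with $\sum_iq_iM_i=0$. We then put $g_i=e$. In case (ii), since $kn>n$, there are row vectors $q_i$, not all zero, with $\sum_iq_iM_i=0$. We then let $g_i$ be the transpose of $q_i$. In both cases $\sum_iq_ig_i>0$.

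Let $\rho=\min_iP(\xi_1=i)$, $\eta=0$ and $U_t=R^n$. With the Euclidean norm, put
$$f_t=M_{\xi_{t+1}}(x+u)-(|x|^2+|u|^2)\,g_{\xi_{t+1}},\qquad f_0^0=u^1,\qquad f_t^0=-2^{3^t}\rho^{-t}|x|^2\quad(t\ge1).$$
For an admissible process and a node $v$ with children $w_1,\dots,w_k$,
$$\sum_iq_ix_{w_i}\le-(|x_v|^2+|u_v|^2)\sum_iq_ig_i.$$
So there is a constant $\gamma\in(0,1]$ such that every node $v$ has a child $w$ with $|x_w|\ge\gamma(|x_v|^2+|u_v|^2)$. Along some scenario we therefore have $\gamma|x_t|\ge(\gamma|u_0|)^{2^t}$ for all $t\ge1$. Thus $u_0\ne0$ forces $J_h\to-\infty$, and the zero process is optimal.

At a node $v\ne o$, (11) gives $\sum_ip_{w_i}M_i=0$, whatever the signs of the $p_{w_i}$. Then (10) gives $p_v=0$. Hence $p=0$, and (11) at the root gives $\lambda=0$. □
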